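# Reinforcement Learning in Factored MDPs: Minimax Regret on Every Bounded-Degree Network in the Non-Episodic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the regret of learning a non-episodic factored MDP depends on the network that links its $m$ state factors. For every bounded-degree network $G$, we show that the minimax regret is $\widetilde\Theta(\kappa(G,H)\sqrt{LT})$, for factors of constant size and $T$ above an explicit polynomial threshold. Here $H$ bounds the span of the bias vector, $L$ bounds the scope size, and $\kappa$ is an explicit function of the sizes of balls in $G$. For constant $H$, the regret grows as $m^{1/4}$ without edges, $m^{1/3}$ on a circle, $m^{3/8}$ on a square grid and $m^{1/2}$ on an expander. We assume neither mixing nor weak interaction. The main tool is an Efron–Stein type inequality that remains valid under centralized control.

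## 1 Introduction

Reinforcement learning in large state spaces needs structure. Factored MDPs (FMDPs) provide it by letting each of $m$ state variables depend on a few others, which allows regret polynomial in $m$ (Osband and Van Roy, 2014). In applications the dependencies follow a given network, such as a ring of computers.

Xu and Tewari (2020) studied the non-episodic setting. With $L$ the scope size and $W$ the factor size, their algorithm FSRL has regret $\widetilde O(Q\sqrt{WLT})$. The factored span $Q$ is at most $mH$ when the bias span is at most $H$. Their lower bound $\Omega(\sqrt{HLT})$ is the same for all networks, because its proof deletes the edges. They observe that some structures should be easier than others, and they experiment on circle and three-leg networks. This suggests a question: *what do the edges of a given network cost?*

Later work does not answer it. For episodes of length $H$, Chen et al. (2021) obtain $\widetilde O(\sqrt{mHLT})$, with the number of states inside the logarithm. Rosenberg and Mansour (2021) show that $\sqrt{m/\log m}$ is necessary on a structure designed for the purpose. The structure-dependent lower bounds of Tian et al. (2020) reflect only the hardest single factor. For average reward, Talebi et al. (2021) bound regret by a sum over factors that involves factored diameters. Qu et al. (2020) use network distance, but they assume weak interactions and prove convergence rather than regret. For non-factored MDPs the rate $\sqrt{HSAT}$ is settled (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026).

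We make three contributions.

1. We define a *growth coefficient* $\kappa(G,H)\le\sqrt{mH}$ and prove a regret bound with leading term $\widetilde O(\kappa\sqrt{WLT})$ on every network. To our knowledge, it is the first bound to beat $\sqrt m$ on a connected network under a span assumption alone.
2. We prove a lower bound $\widetilde\Omega(\kappa\sqrt{LT})$ on every bounded-degree network. Up to a logarithm, it exceeds $\sqrt{HLT}$ by a factor of at least $m^{1/4}$.
3. We evaluate $\kappa$ on common networks. On the circle and the three-leg network, with $H\le m$, the minimax regret is $\widetilde\Theta(m^{1/3}H^{2/3}\sqrt{LT})$.

## 2 Preliminaries

### 2.1 Non-episodic MDP

Consider a finite MDP with state-action pairs $x=(s,a)\in\mathcal S\times\mathcal A$, mean reward $r(x)\in[0,1]$ and transition kernel $P$. Write $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$. For $H\ge1$, the MDP has *span at most $H$* if some $\lambda^*$ and $h:\mathcal S\to[0,H]$ satisfy

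$$\lambda^*+h(s)=\max_a\{r(s,a)+Ph(s,a)\}\quad\text{for all }s.\tag{1}$$

Then $\lambda^*$ is the optimal gain. Iterating (1) shows that the optimal $\tau$-step value $V_\tau$ satisfies

$$|V_\tau(s)-\tau\lambda^*|\le H.\tag{2}$$

The learner acts for $T$ steps without resets. Its regret is $R_T=\sum_{t\le T}(\lambda^*-r_t)$.

### 2.2 Factored MDP on a network

Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ with $m\ge2$ and $|\mathcal S_i|\le W$. The action set is also a product of factors. A *scope* is a set of state and action factors, and its size is the number of their joint values.

**Definition 1 (FMDP on a network).** Let $G$ be an undirected graph on $[m]$. An FMDP on $G$ has kernel $P(s'\mid x)=\prod_iP_i(s'[i]\mid x[Z_i^P])$. Its reward is a sum of $m$ observed terms in $[0,1/m]$, and the law of the $i$-th term depends on $x[Z_i^R]$. The scopes $Z_i^P$ and $Z_i^R$ have size at most $L$, and their state factors belong to $i$ and its neighbors.

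Any nodes may share an action factor, as the machines in network administration share one administrator. The learner knows the scopes, $H$ and $T$.

**Notation.** For $B\subseteq[m]$, let $B^{+u}$ be the set of nodes within distance $u$ of $B$. Let $b_i(u)=|\{i\}^{+u}|$. For $s'\sim P(\cdot\mid x)$, put

$$v_i(f,x)=\operatorname{Var}\big(\mathbb E[f(s')\mid s'[i]]\big),$$

as in Tian et al. (2020). The coordinates of $s'$ are independent, so orthogonality gives $\sum_iv_i(f,x)\le\operatorname{Var}f(s')$. Tildes hide powers of $\log(mHLT)$, and never $\log|\mathcal S|$.

## 3 A Span-constrained Algorithm

Like FSRL, the algorithm adapts REGAL.C (Bartlett and Tewari, 2009). It uses Hellinger confidence sets and the doubling idea of Jaksch et al. (2010). The new part is the analysis.

**Confidence set.** Let $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\iota=\ln(4mL(T+1)^3)$. A *row* is a value of one of the $2m$ scopes. Let $\nu$ be the larger of 1 and the number of visits to the row. The set $\mathcal M_k$ contains the FMDPs that satisfy, in every row,

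$$\mathrm{Hel}(\tilde P_i,\hat P_i)\le\sqrt{W\iota/\nu},\qquad|\tilde r_i-\hat r_i|\le\tfrac1m\sqrt{\iota/\nu}.$$

Counts and empirical estimates are taken at the start of episode $k$. Unvisited rows get arbitrary valid estimates.

**Algorithm 1.** For episodes $k=1,2,\dots$:

1. Among the models in $\mathcal M_k$ with span at most $H$, choose one with the largest gain. If there is none, choose a model with zero rewards.
2. Let $(\lambda_k,h_k)$ solve (1) for the chosen model $(P_k,r_k)$, with $0\le h_k\le H$.
3. Play maximizers of $r_k+P_kh_k$ until a step raises the count of some row to a power of two ($1,2,4,\dots$).

## 4 Upper Bound and Growth Coefficient

**Definition 2 (Growth coefficient).** For positive integers $u$ and $b$, let $n(u,b)=|\{i:b_i(u)\ge b\}|$. Define

$$\kappa(G,H)=\max_{u,b}\ \min\left\{\frac{n(u,b)}m\sqrt{ub},\ \ H\sqrt{\frac{n(u,b)}u}\right\}.\tag{3}$$

Think of noise that lasts for $u$ steps and reaches $b$ nodes. The first term is the regret coefficient it can produce when each node's reward is at most $1/m$. The second is the most that the span permits. Taking $u=b=1$ shows $\kappa\ge1$.

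**Theorem 1 (Upper bound).** *On any FMDP on $G$ with span at most $H$, and from any initial state, Algorithm 1 satisfies*

$$\mathbb E[R_T]=\widetilde O\big(\kappa(G,H)\sqrt{WLT}+mHWL\big).$$

The proof is in Appendix A. The idea is that within $u$ steps, the dynamics carry noise from a block $B$ only to rewards worth

$$q_B=u|B^{+u}|/m.$$

For a fixed action sequence, the inequality of Efron and Stein (1981) would bound the resulting variance by $\sum_Bq_B^2$. A centralized policy breaks this argument, since one random bit can change every later action. The following lemma replaces it.

**Definition 3 (Light set).** A set $I\subseteq[m]$ is *$u$-light* if it has a partition into blocks $B$ with $\sum_Bq_B^2\le H^2$.

**Lemma 1 (Variance under centralized control).** *Let the FMDP have span at most $H$, and let $I$ be $u$-light. There are functions $\Psi_0,\dots,\Psi_u:\mathcal S\to[0,3H]$ such that, for all $1\le\tau\le u$ and all $x=(s,a)$,*

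$$\lambda^*+\Psi_\tau(s)-r(x)-P\Psi_{\tau-1}(x)\ \ge\ \frac1{50H}\sum_{i\in I}v_i(\Psi_{\tau-1},x).\tag{4}$$

Thus a policy with small regret receives variance $O(H^2/u)$ per step from $I$. The usual law of total variance gives $O(H)$, and $u$ can exceed $H$ by a power of $m$.

## 5 Lower Bound

**Theorem 2 (Lower bound).** *For each $\Delta\ge1$ there are $c,C>0$ with the following property. Let $G$ have maximum degree at most $\Delta$, and write $\kappa=\kappa(G,H)$. Let $W\ge6$, $L\ge C$ and $T\ge CL(mH/\kappa)^2$. There are scopes and a known reward function such that every algorithm, on some FMDP on $G$ with these scopes and rewards and with span at most $H$, has*

$$\mathbb E[R_T]\ge c\,\kappa\sqrt{LT}/\log m.$$

For $T$ in this range, $mHL=O(\kappa\sqrt{LT})$, so the two theorems match.

**Corollary 1.** *Fix $\Delta$ and $W\ge6$. Under the conditions of Theorem 2, the minimax expected regret over FMDPs on $G$ with span at most $H$ is $\widetilde\Theta(\kappa(G,H)\sqrt{LT})$.*

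**Small span with long memory.** The edgeless network shows the mechanism. Take $m$ independent bits, each refreshed about every $u$ steps. Paying their average gives span of order $u$. However, the average typically moves by only $m^{-1/2}$. Clipping the reward at that scale reduces the span to about $u/\sqrt m$ and leaves the learning problem intact. So $u\approx H\sqrt m$ is allowed, and the regret is about $\sqrt{uLT}=m^{1/4}\sqrt{HLT}$.

A clipped average is not a factored reward. It is, however, the maximum of a factored reward over auxiliary actions. Appendix E proves this and treats general networks.

## 6 Rates on Common Networks

**Proposition 1.** *Every network satisfies $m^{1/4}\sqrt{H/2}\le\kappa\le\sqrt{mH}$. If $b_i(u)\asymp\min\{u^d,m\}$ uniformly in $i$ and $u$, then*

$$\kappa\asymp\min\big\{(mH^2)^{\frac{d+1}{2d+4}},\ \sqrt{mH}\big\}.$$

*If $G$ has graph diameter $O(\log m)$, then $\kappa=\Omega(\sqrt{mH/\log m})$.*

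*Proof.* For the first inequality take $b=1$ and $u=\lceil H\sqrt m\rceil$. For the second, the product of the two terms in (3) is at most $mH$, because only $b\le m$ matters. Under the growth condition,
$$\kappa\asymp\max_u\min\{u^{(d+1)/2},\sqrt{um},H\sqrt{m/u}\},$$
and the maximum occurs at $u\asymp\max\{(mH^2)^{1/(d+2)},H\}$. For the last claim take $b=m$, and let $u$ be the larger of $\lceil H\rceil$ and the graph diameter. ∎

| Network | Minimax regret divided by $\sqrt{LT}$, up to logarithms |
|---|---|
| No edges | $m^{1/4}H^{1/2}$ |
| Circle or three-leg, $H\le m$ | $m^{1/3}H^{2/3}$ |
| Square grid, $H\le\sqrt m$ | $m^{3/8}H^{3/4}$ |
| Expander or complete binary tree | $m^{1/2}H^{1/2}$ |

## 7 Discussion

The growth of balls determines what a network costs. The dependence on the span also changes with the network: the familiar exponent $1/2$ becomes $2/3$ on a circle and $3/4$ on a grid.

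Several questions remain. Our bounds differ by $\sqrt W$ when $W$ grows, and we do not determine the regret below the threshold on $T$. Algorithm 1, like FSRL, is not known to be computationally efficient.

Finally, the rewards in our hard instances share action factors between distant nodes, although each action factor lies in only $O(1)$ scopes. If action scopes must also follow $G$, Theorem 1 still holds, but we do not claim that it is tight for that smaller class.

## A Proof of Theorem 1

**Notation.** Let $\Lambda=8WL\iota(1+\ln T)$. The number of episodes is at most $K=1+2mL(1+\log_2T)\le m\Lambda$. Let $h_t$ be the vector $h_k$ in use at time $t$. Define

$$e_t=\lambda^*+h_t(s_t)-r(x_t)-Ph_t(x_t),\qquad\mathcal E=\mathbb E\sum_te_t^+,\qquad\mathcal V_i=\mathbb E\sum_tv_i(h_t,x_t),$$

where $e_t^+=\max\{e_t,0\}$. The symbol $\lesssim$ hides absolute constants.

**Regret decomposition.** Telescoping $h_t$ within episodes gives

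$$\mathbb E[R_T]\le\mathcal E+KH.\tag{5}$$

**Confidence set.** For $\nu$ independent samples on at most $W$ points,
$$\Pr(\mathrm{KL}(\hat P\|P)>y)\le(\nu+1)^We^{-\nu y}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Also $\mathrm{Hel}^2\le\mathrm{KL}$. Apply these facts to the transitions and Hoeffding's inequality to the rewards. A union bound over rows and sample sizes shows that, with probability at least $1-1/T$, the true model lies in every $\mathcal M_k$. Since $e_t\le2H$ always, the failure event adds at most $2H$ to $\mathcal E$.

### A.1 Regret caused by deviation

**Lemma 2.** *Let $P=\bigotimes_iP_i$ and $P'=\bigotimes_iP'_i$, and let $\epsilon_i=\mathrm{Hel}(P_i,P_i')$. For $f:\mathcal S\to[0,H]$, with $v_i$ computed under $P$,*

$$(P'-P)f\le2\sum_i\epsilon_i\sqrt{v_i(f)}+3H\sum_i\epsilon_i^2.$$

*Proof.* Center $f$ so that $Pf=0$ and $|f|\le H$. Put $\eta=\sum_i\epsilon_i^2$, $\phi=\sqrt P$ and $\phi'=\sqrt{P'}$. Write $\sqrt{P_i'}=c_i\sqrt{P_i}+w_i$ with $w_i\perp\sqrt{P_i}$. Then $c_i=1-\epsilon_i^2/2\in[0,1]$ and $\|w_i\|^2=1-c_i^2\le\epsilon_i^2$. We have

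$$P'f=2\langle\phi',f\phi\rangle+\langle\phi'-\phi,f(\phi'-\phi)\rangle.$$

The last term is at most $2H(1-\prod_ic_i)\le H\eta$.

Expand the tensor product $\phi'$ into orthogonal terms, according to which factors are $w_i$. The term with no such factor contributes zero to $\langle\phi',f\phi\rangle$. The term with only $w_i$ contributes at most $\epsilon_i\sqrt{v_i(f)}$. The remaining terms have total squared norm at most $\sum_{i<j}\|w_i\|^2\|w_j\|^2\le\eta^2$, so they contribute at most $H\eta$. ∎

On the confidence event $\lambda_k\ge\lambda^*$, so

$$e_t\le(r_k-r)(x_t)+(P_k-P)h_t(x_t).$$

At the $j$-th visit to a row, the count in use satisfies $\nu\ge j/2$. Hence $\sum_t1/\nu\le2L(1+\ln T)$ for each scope. For each $i$, the squared Hellinger distances between the true and chosen rows therefore sum over time to at most $\Lambda$. The reward errors sum to at most $\sqrt{\Lambda T}$. Lemma 2 and Cauchy–Schwarz give

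$$\mathcal E\le2\sqrt\Lambda\sum_i\sqrt{\mathcal V_i}+3mH\Lambda+\sqrt{\Lambda T}+2H.\tag{6}$$

### A.2 Summing variances over the network

The next two lemmas are proved in Appendices C and D. Let $\ell=4\log_2m+2$.

**Lemma 3.** *If $I$ is $u$-light, or if $u=1$, then $\sum_{i\in I}\mathcal V_i\lesssim H^2T/u+H^2K+H\mathcal E$.*

**Lemma 4.** *The nodes can be partitioned into $J=O(\log m\cdot\log(mH))$ sets $I_j$, with integers $u_j\ge1$, such that $H^2|I_j|/u_j\le4\ell\kappa^2$ and either $u_j=1$ or $I_j$ is $u_j$-light.*

Cauchy–Schwarz within each $I_j$ gives

$$\sum_i\sqrt{\mathcal V_i}\lesssim J\kappa\sqrt{\ell T}+\sqrt{Jm(H^2K+H\mathcal E)}.$$

Substitute this into (6), use $K\le m\Lambda$ and $\kappa\ge1$, and solve for $\mathcal E$. The result is

$$\mathcal E\lesssim J\kappa\sqrt{\ell\Lambda T}+JmH\Lambda.$$

With (5), this proves Theorem 1. ∎

## B Variance under centralized control (Proof of Lemma 1)

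We average value functions in which some blocks are irrelevant, and then optimize the averaging weights at a quadratic cost. This optimization is inspired by the convex distance of Talagrand (1995).

**Relaxed problems.** Let $\mathcal B$ be the partition of $I$ from Definition 3. For $\mathcal C\subseteq\mathcal B$, replace the reward of every node in $\bigcup_{B\in\mathcal C}B^{+u}$ by the constant $1/m$. Let $U_\tau^{\mathcal C}$ be the resulting optimal $\tau$-step value, so that $U_\tau^\emptyset=V_\tau$. For $\tau\le u$:

- (a) $U_\tau^{\mathcal C}(s)\ge r(x)+PU_{\tau-1}^{\mathcal C}(x)$ for all $x=(s,a)$, if $\tau\ge1$.
- (b) $0\le U_\tau^{\mathcal C\cup\{B\}}-U_\tau^{\mathcal C}\le q_B$.
- (c) If $B\in\mathcal C$, then $U_\tau^{\mathcal C}$ does not depend on $s[B]$.

Properties (a) and (b) hold because adding $B$ to $\mathcal C$ raises each step's reward by an amount in $[0,|B^{+u}|/m]$. For (c), let $D$ be the set of nodes whose rewards were kept. Induction on the Bellman recursion shows that $U_\tau^{\mathcal C}$ depends only on $s[D^{+\tau}]$, and $D^{+u}$ is disjoint from $B$.

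By (b) and (c), changing $s[B]$ changes any $U_\tau^{\mathcal C}$ by at most $q_B$.

**The potential.** Put $\theta=1/(6H)$. For $p\in[0,1]^{\mathcal B}$, let $w_p(\mathcal C)=\prod_{B\in\mathcal C}p_B\prod_{B\notin\mathcal C}(1-p_B)$. Define

$$F_\tau(s,p)=\sum_{\mathcal C}w_p(\mathcal C)U_\tau^{\mathcal C}(s),\qquad\rho(p)=\sum_B\frac{(p_B-2\theta q_B)^2}{2\theta},\qquad\Phi_\tau(s)=\min_p\{F_\tau(s,p)+\rho(p)\}.$$

By (b), $F_\tau$ is affine in each $p_B$, with slope in $[0,q_B]$. Hence

$$V_\tau\le F_\tau(\cdot,p)\le V_\tau+\sum_Bp_Bq_B.\tag{7}$$

Taking $p_B=2\theta q_B$ gives $V_\tau\le\Phi_\tau\le V_\tau+H/3$. Optimality in each coordinate shows that every minimizer has $p_B\in[\theta q_B,2\theta q_B]$. Set $\Psi_\tau=\Phi_\tau-\tau\lambda^*+H$, which lies in $[0,3H]$ by (2).

**One step.** Fix $\tau$ and $x=(s,a)$. Expectations below are over $s'\sim P(\cdot\mid x)$. Let $p$ attain $\Phi_\tau(s)$, and put

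$$f=F_{\tau-1}(\cdot,p),\qquad\xi=f+\rho(p)-\Phi_{\tau-1}.$$

By (7), $0\le\xi\le H/3+H/12\le H$. By (2) and (7), the values of $f$ lie in an interval of length $3H$. Averaging (a) gives

$$\Phi_\tau(s)-r(x)-P\Phi_{\tau-1}(x)\ge\mathbb E\xi.\tag{8}$$

Let $D_B=\mathbb E[f\mid s'[B]]-\mathbb Ef$ and $v=\sum_B\mathbb ED_B^2$. The $D_B$ are independent and centered, with $|D_B|\le q_B$. In particular $v\le H^2$.

To bound $\mathbb E\xi$ from below, we test the minimum defining $\Phi_{\tau-1}(s')$ at

$$p'_B=p_B+\theta(1-p_B)D_B\in[0,3\theta q_B]\subseteq[0,1].$$

Since $\mathbb Ep'=p$, we have $\mathbb E\rho(p')\le\rho(p)+\theta v/2$.

Now fix $\mathcal C$. For $B\notin\mathcal C$, we have $1-p_B'=(1-p_B)(1-\theta D_B)$. For $B\in\mathcal C$, property (c) shows that $p_B'$ is the only factor of $w_{p'}(\mathcal C)U^{\mathcal C}_{\tau-1}(s')$ that depends on $s'[B]$. Inside the expectation we may therefore replace it by $p_B(1-\theta D_B)$, which has the same mean. Summing over $\mathcal C$ gives

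$$\mathbb EF_{\tau-1}(s',p')=\mathbb E\Big[f\prod_B(1-\theta D_B)\Big].$$

Write the product as $1-\theta\sum_BD_B+\Gamma$. Then $\mathbb E\Gamma=0$. By orthogonality and $\theta^2v\le1$,

$$\mathbb E\Gamma^2=\prod_B(1+\theta^2\mathbb ED_B^2)-1-\theta^2v\le(\theta^2v)^2.$$

Thus $\mathbb E[f\Gamma]\le\frac32H\theta^2v=\theta v/4$. Also $\mathbb E[fD_B]=\mathbb ED_B^2$. Together these give

$$\mathbb E\Phi_{\tau-1}\le\mathbb Ef+\rho(p)-\theta v+\frac{\theta v}4+\frac{\theta v}2,$$

so $\mathbb E\xi\ge v/(24H)$.

Finally, $\Phi_{\tau-1}$ differs from $f-\xi$ by a constant, and $\sum_{i\in B}v_i(f,x)\le\mathbb ED_B^2$. Hence

$$\sum_{i\in I}v_i(\Phi_{\tau-1},x)\le2v+2\operatorname{Var}\xi\le48H\,\mathbb E\xi+2H\,\mathbb E\xi.$$

Combining this with (8) proves (4). ∎

## C Variance of the optimistic bias (Proof of Lemma 3)

For $u=1$, use $\sum_iv_i(h_t,x_t)\le H^2$. Otherwise cut time into windows of length $u$, and let $\tau_t=u-((t-1)\bmod u)$. Let $\delta_t\ge0$ be the left side of (4) at $(\tau_t,x_t)$. Lemma 1 and telescoping within windows give

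$$\mathbb E\sum_t\sum_{i\in I}v_i(\Psi_{\tau_t-1},x_t)\le50H\,\mathbb E\sum_t\delta_t\le50H\big(\mathbb E[R_T]+3H\lceil T/u\rceil\big).\tag{9}$$

We compare $h_t$ with $\Psi$ by a total-variance argument in the style of Azar et al. (2017). Put

$$g_t=h_t-\Psi_{\tau_t-1}+3H,\qquad Y_t=h_t(s_t)-\Psi_{\tau_t}(s_t)+3H.$$

Both take values in $[0,4H]$, and $Y_t-Pg_t(x_t)=e_t-\delta_t\le e_t^+$. The conditional variance of $g_t(s_{t+1})$ is therefore

$$Pg_t^2(x_t)-(Pg_t(x_t))^2\le Pg_t^2(x_t)-Y_t^2+8He_t^+.$$

We have $g_t(s_{t+1})=Y_{t+1}$ except at the end of a window or an episode. So

$$\mathbb E\sum_t\sum_iv_i(g_t,x_t)\le16H^2(\lceil T/u\rceil+K)+8H\mathcal E.\tag{10}$$

The lemma follows from (5), (9), (10) and $v_i(h_t,x_t)\le2v_i(\Psi_{\tau_t-1},x_t)+2v_i(g_t,x_t)$. ∎

## D Partition of the network (Proof of Lemma 4)

**Choosing scales.** For $u=1,2,4,\dots$, let

$$E_u=\{i:H^2\,n(u,b_i(u))\le u\kappa^2\}.$$

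If $i$ minimizes $b_i(u)$ over $E_u$, then $n(u,b_i(u))$ counts all of $E_u$. Hence $|E_u|\le u\kappa^2/H^2$. Also $E_u=[m]$ once $u\ge mH^2$.

Group the nodes by the first of these sets that contains them. This gives $O(\log(mH))$ groups. Each is either $E_1$ or a set $I\subseteq E_{2u}\setminus E_u$. Assign $u_j=1$ to $E_1$ and to the groups with $u<\ell$.

For any other group put $u'=\lfloor u/\ell\rfloor\ge u/(2\ell)$, so that $H^2|I|/u'\le4\ell\kappa^2$. It remains to split $I$ into $O(\log m)$ sets that are $u'$-light.

**Forming blocks.** We use ball carving (see Linial and Saks, 1993). Start with $X=I$. Pick $i\in X$, and let $X_j=X\cap\{i\}^{+2ju'}$. The least $j\ge0$ with $|X_{j+1}|\le2|X_j|$ is at most $\log_2m$. Make $X_j$ a block, delete $X_{j+1}$ from $X$, and continue until $X$ is empty.

The blocks of this round cover at least half of $I$. Their neighborhoods $B^{+u'}$ are disjoint. Any two nodes of one neighborhood are within distance $\ell u'\le u$. Repeating on the uncovered nodes exhausts $I$ in at most $1+\log_2m$ rounds.

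**Each round is light.** Let $\beta_1\ge\beta_2\ge\cdots$ be the sizes of the neighborhoods in one round. Every node $i$ in the $k$-th neighborhood has $b_i(u)\ge\beta_k$. By disjointness, $n(u,\beta_k)\ge k\beta_k$.

A node $i$ of the $k$-th block is outside $E_u$, so

$$H^2n(u,\beta_k)\ge H^2n(u,b_i(u))>u\kappa^2.$$

At $(u,\beta_k)$, the second term in (3) thus exceeds $\kappa$, and the first term must be the smaller one. This says $u^2\beta_k\,n(u,\beta_k)\le m^2H^2$, whence $(u\beta_k/m)^2\le H^2/k$. Therefore

$$\sum_k(u'\beta_k/m)^2\le H^2(1+\ln m)/\ell^2\le H^2.\qquad∎$$

## E Proof of the Lower Bound

Let $(u,b)$ attain the maximum in (3), and put $n=n(u,b)$. Since $\kappa\le H\sqrt{m/u}$, the hypothesis gives $T\ge CLum$. Throughout, $C$ is sufficiently large in terms of $\Delta$.

### E.1 Construction

**Trees.** We first find $N$ disjoint rooted trees in $G$, each with exactly $b$ nodes and depth at most $2u$, such that
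$$n_0:=Nb\ge n/(\Delta+1).$$

Among the $n$ nodes with $b_i(u)\ge b$, take a maximal set of centers at pairwise distance greater than $2u$. Run breadth-first search from all centers at once, to depth $2u$. The resulting trees cover these $n$ nodes. Each contains the radius-$u$ ball of its center, so it has at least $b$ nodes.

While a tree has at least $b$ nodes, cut off a minimal descendant subtree with at least $b$ nodes. Such a piece has at most $\Delta b$ nodes. Each tree yields at least one piece and leaves fewer than $b$ nodes, so the number $N$ of pieces satisfies $n\le N(\Delta+1)b$. Delete leaves until each piece has $b$ nodes.

Nodes outside these trees have one state and zero reward. Let $d_i$ be the depth of tree node $i$.

**Transitions.** Set

$$A=\lfloor L/6^{\Delta+1}\rfloor\ge2,\qquad p=\frac1{16ub},\qquad\varepsilon=\sqrt{\frac{Aub}{2T}}\le\frac1{4\sqrt N}.$$

Tree node $i$ holds a token register $y_i\in\{\varnothing,0,1\}$ and a bit $z_i$. It has its own arm $a_i\in[A]$ and an unknown good arm $a_i^*$. At time $t$ it draws a coin $\zeta_{i,t}\sim\mathrm{Bernoulli}(p)$ and a uniform $\omega_{i,t}\in[0,1]$, all independently. The update is as follows.

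- If a child holds a token, $y_i$ copies the first such child in a fixed order.
- Otherwise, if $\zeta_{i,t}=1$, it creates the token $\mathbf 1\{\omega_{i,t}\le\frac12+\varepsilon\mathbf 1\{a_i=a_i^*\}\}$. If $\zeta_{i,t}=0$, it becomes $\varnothing$.
- A root copies its current token into $z_i$, and keeps $z_i$ if it has none. Every other node copies its parent's bit.

These scopes follow $G$ and have size at most $6^{\Delta+1}A\le L$.

**Rewards.** Let $K_-$ and $K_+$ be the smallest and largest integers in $[0,n_0]$ within $3b\sqrt N$ of $n_0/2$. Put $Z=\sum_iz_i$ and $\operatorname{clip}(Z)=\max\{K_-,\min\{Z,K_+\}\}$.

Take a multigraph on the $n_0$ tree nodes, of degree at most an absolute constant $d_0\ge1$, in which every set $U$ has at least $\min\{|U|,n_0-|U|\}$ boundary edges. One exists for every $n_0$: start from a constant-degree expander with between $n_0$ and $4n_0$ vertices (Hoory et al., 2006), merge vertices in groups of at most four, and repeat each edge a constant number of times.

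Orient the edges. Add an action factor $\varphi_e\in\{-1,0,1\}$ for each edge, viewed as a flow, and an action factor $o_i\in\{0,1\}$ for each tree node. Let $\mathrm{in}_i(\varphi)$ be the net inflow at $i$. Fix a 0–1 vector $w$ with $K_+$ ones, and define

$$c_i=(1-o_i)\min\{z_i+\mathrm{in}_i(\varphi),w_i\}+o_i\frac{K_-}{n_0}-(d_0+1)\,\#\{\text{edges }ij:o_j\ne o_i\}.$$

Enforcing agreement along an expander is an idea of Papadimitriou and Yannakakis (1991).

**Lemma 5.** $\max_{\varphi,o}\sum_ic_i=\operatorname{clip}(Z)$.

*Proof.* The first two terms of $c_i$ sum to a value in $[-d_0,1]$. If $o$ is not constant, flip it on its smaller level set $U$. This loses at most $(d_0+1)|U|$ in those terms and removes a penalty at least as large. So we may take $o$ constant.

The choice $o\equiv1$ gives $K_-$. The choice $o\equiv0$ gives at most $\min\{Z,K_+\}$, since inflows sum to zero. To attain this, take a 0–1 vector $z'$ with $Z$ ones whose support contains, or is contained in, that of $w$. Every $U$ satisfies

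$$\Big|\sum_{i\in U}(z_i'-z_i)\Big|\le\min\{|U|,n_0-|U|\}.$$

The integral max-flow min-cut theorem therefore gives $\varphi$ with $z+\mathrm{in}(\varphi)=z'$. ∎

We have $|c_i|\le C_0:=d_0(d_0+2)$. Give node $i$ the reward $(\frac12+\alpha c_i)/m\in[0,1/m]$, where

$$\alpha=\min\Big\{\frac1{2C_0},\ \frac{mH}{132\,ub\sqrt N(1+\ln m)}\Big\}.$$

Its scope contains only the state of $i$ and some action factors, and has size at most $12\cdot6^{d_0}\le L$.

### E.2 Bounded span

Assign coin $\zeta_{i,t}$ to *slot* $t+d_i$ of its tree. Each slot $\sigma>2u$ has $b$ coins. Call it *occupied* if one of them equals 1. The root holds a token at time $\sigma+1$ exactly when the slot is occupied, and the coins alone determine which node created that token. Hence $z_j(t)$ equals the token of the latest occupied slot in $(2u,\,t-2-d_j]$, if there is one.

For $t\ge4u+2$, the probability that a given tree has no occupied slot in $(2u,\,t-2u-2]$ is at most

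$$\eta_t=\exp\big(-(t-4u-2)/(16u)\big).$$

Using the same initial state, coins and uniforms, let $z^+$ be the run that always plays the good arms. Let $z^-$ be a run that never plays them. Every policy has $z^-\le z\le z^+$. By Lemma 5, playing the good arms and maximizing over $(\varphi,o)$ is therefore optimal along every sample path.

The rewards of this policy vary by at most $6\alpha b\sqrt N/m$. Couple its runs from two initial states. Their bits differ at time $t$ with probability at most $\min\{1,N\eta_t\}$, and these bounds sum to at most $22u(1+\ln m)$.

By the choice of $\alpha$, the optimal discounted value function has span at most $H$ for every discount factor. Subtract its minimum and let the discount tend to 1 along a convergent subsequence. This gives a solution of (1) with $0\le h\le H$.

### E.3 Regret

Draw the good arms independently and uniformly. Probabilities below include this draw.

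**The arms cannot be identified.** This step is the bandit argument of Auer et al. (2002). Fix a node $i$ and all other good arms. Let $\mathbb P_a$ be the law of the history when $a_i^*=a$, and let $\mathbb P_0$ be its law when $i$ has no good arm. If $T_a$ counts the plays of arm $a$ at $i$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4p\varepsilon^2\,\mathbb E_0T_a.$$

By Pinsker's and Jensen's inequalities, at every time $t\le T$,

$$\Pr(a_i(t)=a_i^*)\le\frac1A+\sqrt{\frac{2p\varepsilon^2T}A}\le\frac34.\tag{11}$$

**The clip is usually inactive.** Fix $t\ge T/2$. Since $T\ge CLum$, we have $t\ge5u+2$ and $\eta_t\le1/(4\sqrt N)$. Thus $|\mathbb Ez_j^\pm(t)-\frac12|\le1/(2\sqrt N)$.

For a tree $\mathcal T$, let $E_{\mathcal T}$ be the event that the sums of $z^+(t)$ and of $z^-(t)$ over the *other* trees are both within $2b\sqrt N$ of their means. Different trees are independent in these two runs, so each sum has variance at most $Nb^2/4$. Chebyshev's inequality gives $\Pr(E_{\mathcal T})\ge7/8$.

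On $E_{\mathcal T}$, both totals $Z^\pm(t)$ are within $3b\sqrt N$ of $n_0/2$. Hence $K_-\le Z(t)\le Z^+(t)\le K_+$ on that event. It follows that

$$\operatorname{clip}Z^+(t)-\operatorname{clip}Z(t)\ \ge\ \sum_{\mathcal T}\sum_{j\in\mathcal T}\big(z_j^+(t)-z_j(t)\big)\mathbf 1_{E_{\mathcal T}}.\tag{12}$$

**Counting lost tokens.** Fix $j\in\mathcal T$. For $i\in\mathcal T$ and $0\le k<u$, put $\sigma=t-2-d_j-k>2u$ and $t'=\sigma-d_i$. Consider four conditions:

1. $\zeta_{i,t'}=1$ and $\omega_{i,t'}\in(\frac12,\frac12+\varepsilon]$.
2. All other coins of $\mathcal T$ in slots $\sigma,\dots,\sigma+k$ equal 0.
3. $a_i(t')\ne a_i^*$.
4. $E_{\mathcal T}$ holds.

Together they make the $j$-th term of (12) equal to 1. The resulting events for different pairs $(i,k)$ are disjoint.

Condition 1 has probability $p\varepsilon$. It is independent of the other three jointly, because the action at time $t'$ is chosen before that step's randomness is drawn. By (11) and a union bound, the other three hold with probability at least $\frac14-pub-\frac18=\frac1{16}$. The expectation of the left side of (12) is therefore at least

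$$n_0\cdot bu\cdot\frac{p\varepsilon}{16}=\frac{n_0\varepsilon}{256}.$$

**Conclusion.** By (2), $T\lambda^*$ is at least the optimal expected total reward minus $H$. By Lemma 5, the learner's reward at each step falls short of the optimal policy's reward by at least $\frac\alpha m(\operatorname{clip}Z^+-\operatorname{clip}Z)\ge0$. Hence

$$\mathbb E[R_T]\ge\frac{\alpha n_0\varepsilon T}{512\,m}-H=\frac{\sqrt{AT/2}}{512}\,\min\Big\{\frac{n_0\sqrt{ub}}{2C_0m},\ \frac{H\sqrt{n_0/u}}{132(1+\ln m)}\Big\}-H.$$

Since $n_0\ge n/(\Delta+1)$ and $A\ge L/(2\cdot6^{\Delta+1})$, the first term is at least $2c\,\kappa\sqrt{LT}/\log m$, for some $c>0$ that depends only on $\Delta$. The hypothesis on $T$ gives $\kappa\sqrt{LT}\ge\sqrt C\,LmH$. For large $C$, subtracting $H$ therefore removes at most half of this bound. Some choice of good arms has regret at least the average, which proves Theorem 2. ∎
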